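# On order-optimal recovery of compressible vectors by greedy randomized coordinate descent for Gaussian linear systems

Claude

*Autonomous unpublished manuscript*

**Summary**

On an underdetermined linear system, the greedy randomized coordinate descent method of Bai and Wu generally misses the least-norm solution. We show that it performs sparse recovery instead, when the matrix is Gaussian of size $m\times n$ with $n\ge 2m$ and the initial guess is zero. For $0<p\le1$ and $m\ge C\ln(\mathrm en)/p$, with high probability the limit of every run reconstructs the whole $\ell_p$ ball with the smallest worst-case error available to any matrix and any algorithm, up to a factor depending on $p$. All $k$-sparse vectors are recovered to relative error $\varepsilon$, stably under noise, from $O(k\ln(\mathrm en/k)+k\ln(1/\varepsilon))$ equations. No orthogonalization, thresholding, or stopping rule is needed, and plain matching pursuit is covered as well. For Gaussian matrices with $m\ge Cn$, we prove that, with high probability, any $2n$ steps multiply the squared error by $O(n/m)$.

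**KEYWORDS**

compressed sensing, coordinate descent method, Gaussian matrix, linear least-squares problem, matching pursuit

## 1 | INTRODUCTION

Consider the least-squares problem
$$\min_{x\in\mathbb R^n}\|b-Ax\|_2^2,$$
where $b\in\mathbb R^m$ and $A\in\mathbb R^{m\times n}$ has nonzero columns $A_{(1)},\dots,A_{(n)}$. With the residual $r_t=b-Ax_t$, the coordinate descent method is
$$x_{t+1}=x_t+\frac{A_{(j_t)}^Tr_t}{\|A_{(j_t)}\|_2^2}\,e_{j_t},\qquad t=0,1,2,\dots,\tag{1}$$
where $e_j$ is the $j$th coordinate vector. The *randomized coordinate descent* (**RCD**) method of Leventhal and Lewis [1] draws $j_t$ with probability proportional to the squared column norm (see also the work of Ma et al. [2]). The *greedy randomized coordinate descent* (**GRCD**) method of Bai and Wu [3] draws it only among the columns that make a comparatively small angle with $r_t$.

Two remarks in [3] leave the behavior of this method unexplained. Remark 2 observes that, for full column rank, the bound proved for GRCD is almost the same as that for RCD, although GRCD is far faster in experiments, notably on Gaussian matrices. Remark 3 observes that, for $m<n$, neither method converges to the least-norm solution, and it does not say which solution is computed instead. Estimates for a single step, such as those of Nutini et al. [4] and Gower et al. [5], do not locate this limit. One has to follow the selected columns over many steps.

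This question is older than GRCD. With greedy selection, Equation (1) is the matching pursuit of Mallat and Zhang [6], called $L_2$-boosting in statistics [7], and every realization of GRCD is a weak greedy algorithm in the sense of Temlyakov [8]. For general dictionaries, Livshitz and Temlyakov [9] showed that matching pursuit does not attain the optimal approximation rate. Positive results were obtained under coherence conditions by Gribonval and Vandergheynst [10], following Tropp [11], and by Livshitz [12]. Such conditions keep the iteration inside the support of a $k$-sparse solution, and for Gaussian matrices coherence requires $m$ to be of order at least $k^2\ln n$.

Luo et al. [13] allowed wrong selections and counted revisits. Under a sparse eigenvalue condition they bounded the squared error by a power of $k/(k+t)$, with an exponent of about $1.19$ in the most favorable case, and they conjectured nearly exponential convergence for nearly isometric designs. Su et al. [14] studied the limit of boosting with infinitesimal steps through $\ell_1$ minimization. The optimal number $k\ln(\mathrm en/k)$ of Gaussian equations is known to suffice, for all $k$-sparse vectors at once, for $\ell_1$ minimization [15], for methods that repeatedly prune the iterate [16], and for orthogonal matching pursuit [17]. We know of no comparable result for the unmodified iteration (1).

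In this paper we prove one. Let $A$ have independent $\mathcal N(0,1/m)$ entries, let $n\ge2m$, and let $x_0=0$. If
$$m\ge Ck\big(\ln(\mathrm en/k)+\ln(1/\varepsilon)\big),$$
then, with high probability, the limit of every run of GRCD satisfies
$$\|x_\infty-x\|_2\le C\,\frac{\sigma_k(x)}{\sqrt k}+C\|b-Ax\|_2+\varepsilon\|x\|_2\qquad\text{for all }x\text{ and }b.$$
Here $\sigma_k(x)$ is the $\ell_1$ distance from $x$ to the $k$-sparse vectors. Apart from the last term, this is the guarantee of Candès et al. [15] for $\ell_1$ minimization. Taking $\varepsilon$ to be any fixed power of $k/(\mathrm en)$ leaves the order of $m$ unchanged. On $\ell_p$ balls no extra term is needed, and the error matches the lower bound of Foucart et al. [18] for arbitrary recovery methods. RCD, by contrast, fails even for $1$-sparse vectors.

The same analysis bears on Remark 2 of [3]. For Gaussian matrices with $n\to\infty$ and $m/n\to\infty$, the convergence exponent of GRCD is at least $(1-o(1))\ln(m/n)$ times the mean-square exponent of RCD.

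The proof bounds the number of wrongly selected columns. It uses the dyadic splitting familiar from the Rademacher–Menshov theorem [19] and, as in the work of Wojtaszczyk [20], the quotient property of Gaussian matrices. The main new step is to split every small Gram matrix into a typical part and a part of small Frobenius norm. The second part causes wrong selections only on a budget shared by the entire run. This is why $\ln(\mathrm en/k)$ and $\ln(1/\varepsilon)$ are added and not multiplied.

Section 2 fixes the notation and recalls the facts that we use. Section 3 contains the deterministic analysis, Section 4 applies it to Gaussian matrices, and Section 5 offers concluding remarks.

## 2 | PRELIMINARIES AND NOTATION

The $j$th entry of a vector $z$ is $z^{(j)}$, and $\|z\|_p=(\sum_j|z^{(j)}|^p)^{1/p}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $A_S$ for the columns of $A$ indexed by $S$, and $V_{S,S'}$ for a submatrix of $V$. The matrix $\operatorname{off}(V)$ is $V$ with its diagonal set to zero. Put
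$$a_j=\frac{A_{(j)}}{\|A_{(j)}\|_2},\qquad g(r)=\max_{1\le j\le n}|a_j^Tr|.$$

**Method 1** (The GRCD method [3]). For $t=0,1,2,\dots$, form
$$\mathscr V_t=\Big\{j:\ |a_j^Tr_t|^2\ge\frac12\,g(r_t)^2+\frac{\|A^Tr_t\|_2^2}{2\|A\|_F^2}\Big\},$$
draw $j_t\in\mathscr V_t$ with probability proportional to $|A_{(j_t)}^Tr_t|^2$, and apply Equation (1). If $g(r_t)=0$, take any index.

For $0<\theta\le1$, we call a sequence generated by Equation (1) a **$\theta$-greedy run** if
$$|a_{j_t}^Tr_t|\ge\theta\,g(r_t)\qquad\text{for all }t.$$
Every realization of GRCD is such a run with $\theta=1/\sqrt2$, and matching pursuit has $\theta=1$. All our upper bounds hold for every $\theta$-greedy run. The letters $C$ and $c$ denote positive constants that depend only on $\theta$ and may change from place to place. For $\tau>0$, let
$$T(\tau)=\min\{t:\ g(r_t)\le\tau\}.$$
This is finite, because each earlier step decreases $\|r_t\|_2^2$ by at least $\theta^2\tau^2$.

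If $D$ is the diagonal matrix of the column norms, replacing $(A,x_t)$ by $(AD^{-1},Dx_t)$ preserves the residuals and the $\theta$-greedy property. It therefore suffices to analyze matrices with unit columns.

A matrix with $m$ rows is called *Gaussian* if its entries are independent $\mathcal N(0,1/m)$ variables. For $m<n$, put $k_*=m/\ln(\mathrm en/m)$.

**Theorem 1** (See Davidson and Szarek [21], Ledoux [22], and Foucart and Rauhut [23, Chapter 11]). *Let $G\in\mathbb R^{m\times n}$ be Gaussian.*

*(i) If $n\le m$ and $u>0$, all singular values of $G$ lie within $(\sqrt n+u)/\sqrt m$ of $1$, except with probability at most $2\mathrm e^{-u^2/2}$.*

*(ii) If a closed set of matrices contains $G$ with probability at least $1/2$, the Frobenius distance from $G$ to this set exceeds $\rho$ with probability at most $\mathrm e^{-m\rho^2/2}$.*

*(iii) If $n\ge2m$, then with probability at least $1-\mathrm e^{-cm}$ every $r\in\mathbb R^m$ can be written as $Gv$ with $\|v\|_1\le C\sqrt{k_*}\,\|r\|_2$.*

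We also need two elementary facts. First, for an integer $1\le k\le n$, the extreme points of $\{v:\|v\|_\infty\le\xi,\ \|v\|_1\le k\xi\}$ are $k$-sparse. Every $v$ in this set therefore satisfies
$$\|v\|_2\le\sqrt k\,\xi,\qquad\|Av\|_2\le\sqrt k\,\xi\max_{|S|\le k}\|A_S\|_2.\tag{2}$$

Second, let $m<n$, $0<a\le1$, and $\ln(\mathrm en)\le am$. Then the largest integer $L\le n$ with $L\ln(\mathrm en/L)\le am$ satisfies
$$L\ge a^2k_*/8.\tag{3}$$
Indeed, $1\le L<n$, and $u=L+1$ obeys $am<u\ln(\mathrm en/u)\le u\ln(\mathrm en/m)+\sqrt{um}$. One of the last two terms exceeds $am/2$, so $2L\ge u\ge a^2k_*/4$.

## 3 | THE GRCD ITERATION OVER MANY STEPS

Throughout this section, $A$ has unit columns, $W=A^TA-I$, and a $\theta$-greedy run is fixed. With $\alpha_t=a_{j_t}^Tr_t$, we have
$$x_{t+1}=x_t+\alpha_te_{j_t},\qquad\|r_{t+1}\|_2^2=\|r_t\|_2^2-\alpha_t^2,\qquad a_{j_t}^Tr_{t+1}=0.\tag{4}$$
For an interval $\mathcal T$ of consecutive iteration indices, define
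$$d(\mathcal T)=\sum_{t\in\mathcal T}\alpha_te_{j_t},\qquad w(\mathcal T)=\Big(\sum_{t\in\mathcal T}\alpha_t^2\Big)^{1/2},\qquad U(\mathcal T)=\{j_t:t\in\mathcal T\}.$$
A column may be selected many times within $\mathcal T$. The first lemma shows that greediness keeps these repeated steps from accumulating.

**Lemma 1.** *If $U=U(\mathcal T)$ satisfies $A_U^TA_U\succeq\frac12I$, then $\|d(\mathcal T)\|_2\le5\,w(\mathcal T)/\theta$.*

*Proof.* Write $\mathcal T=[t_0,t_1)$ and $w=w(\mathcal T)$, and let $P$ be the orthogonal projector onto the range of $A_U$. Then $\|Pr_{t+1}\|_2^2=\|Pr_t\|_2^2-\alpha_t^2$ for $t\in\mathcal T$. Choose $u\in\mathcal T$ with $|\alpha_u|$ smallest. Since $|U|\le|\mathcal T|$,
$$\|Pr_u\|_2^2\le2\|A_U^Tr_u\|_2^2\le2|U|\alpha_u^2/\theta^2\le2w^2/\theta^2.$$
Hence $\|Pr_{t_0}\|_2^2\le3w^2/\theta^2$ and $\|Pr_{t_1}\|_2^2\le2w^2/\theta^2$. As $Ad(\mathcal T)=Pr_{t_0}-Pr_{t_1}$, we get $\|d(\mathcal T)\|_2\le\sqrt2(\sqrt3+\sqrt2)w/\theta\le5w/\theta$. □

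We call a square matrix $V$ **$(N,\delta)$-graded** if, for every $q\ge1$, each submatrix with at most $q$ rows and at most $q$ columns has spectral norm at most $\delta(q/N)^{1/4}$.

For $t\in\mathcal T$, let $\mathcal T_t$ consist of the indices in $\mathcal T$ that lie strictly between the previous selection of $j_t$ and $t$. If $j_t$ has not been selected earlier in $\mathcal T$, let $\mathcal T_t=\{u\in\mathcal T:u<t\}$.

**Lemma 2.** *Let $U(\mathcal T)\subseteq S$ and $A_S^TA_S\succeq\frac12I$. Let $V$ be an $(N,\delta)$-graded matrix indexed by $S$, and put $\gamma_t=(Vd(\mathcal T_t))^{(j_t)}$. Then*
$$\Big(\sum_{t\in\mathcal T}\gamma_t^2\Big)^{1/2}\le\frac{45\,\delta}{\theta}\Big(\frac{|\mathcal T|}{N}\Big)^{1/4}w(\mathcal T).$$

*Proof.* Renumber the steps so that $\mathcal T$ starts at $0$. Each $\mathcal T_t$ is the disjoint union of its maximal dyadic subintervals $[i2^s,(i+1)2^s)$, and at most two of these have the same length. Let $\gamma_{t,s}$ be the contribution to $\gamma_t$ of those of length $2^s$.

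Suppose that $Q$ is maximal in $\mathcal T_t$, and let $Q'$ be the other half of its dyadic parent. Then $Q'$ is adjacent to $Q$, consists of nonnegative integers, and is not contained in $\mathcal T_t$. So $Q'$ contains either $t$ or the previous selection time of $j_t$. In both cases $j_t\in U(Q'\cap\mathcal T)$, a set of at most $|Q|$ indices.

For a fixed $j$, the intervals $\mathcal T_t$ with $j_t=j$ are disjoint, so each pair $(j,Q)$ occurs at most once. Summing over the dyadic intervals $Q\subseteq\mathcal T$ of length $2^s$ and using Lemma 1, we obtain
$$\sum_t\gamma_{t,s}^2\le2\sum_Q\|V_{U(Q'\cap\mathcal T),\,U(Q)}\|_2^2\,\|d(Q)\|_2^2\le\frac{50\,\delta^2}{\theta^2}\Big(\frac{2^s}N\Big)^{1/2}w(\mathcal T)^2.$$
Now take square roots and sum over $2^s\le|\mathcal T|$. The result follows from $\sqrt{50}/(1-2^{-1/4})<45$. □

We say that $A$ has **property $\mathrm P(N,\delta,h)$** if every index set $S$ with $|S|\le N$ satisfies
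$$\tfrac12I\preceq A_S^TA_S\preceq2I\qquad\text{and}\qquad W_{S,S}=V+H,$$
where $V$ is $(N,\delta)$-graded and $\|H\|_F\le h$. The splitting may depend on $S$.

**Theorem 2.** *Let $0<p\le1$, let $k\ge1$ be an integer, and let $A$ have property $\mathrm P(N,\delta,h)$ with*
$$N\ge2000k/\theta^3,\qquad\delta^2\min\{1/p,k\}+h^2\le10^{-8}\theta^5.\tag{5}$$
*Suppose that $\tau>0$ and a $k$-sparse vector $z$ satisfy $\|z\|_p^p\le k\tau^p$ and $g(b-Az)\le\theta\tau/4$. Then, for every $\theta$-greedy run with $x_0=0$, the index $T=T(\tau)$ has the following properties.*

*(i) The support of $z$ and the indices selected before $T$ have at most $5k/\theta$ elements together.*

*(ii) $T\le3200k/(\theta^3p)$.*

*(iii) $\|x_T-z\|_2\le10\tau\sqrt{k/\theta}$.*

*Proof.* Put $\eta=b-Az$ and $y_t=z-x_t$, so that $r_t=Ay_t+\eta$. Choose an integer $\Lambda\ge0$ with $2^\Lambda\tau\ge g(b)$, and for $0\le i\le\Lambda$ set
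$$\tau_i=2^{\Lambda-i}\tau,\qquad T_i=T(\tau_i),\qquad\kappa_i=\frac{4k}\theta\,2^{-p(\Lambda-i)}.$$
Thus $T_0=0$ and $T_\Lambda=T$. We call the possibly empty interval $\mathcal S_i=[T_{i-1},T_i)$ the $i$th stage. All its steps satisfy $|\alpha_t|>\theta\tau_i$. Since $1-2^{-p}\ge p/2$,
$$\kappa_1+\dots+\kappa_\ell\le2\kappa_\ell/p.\tag{6}$$

Call $j$ *large at level $i$* if $|z^{(j)}|>\theta\tau_i/4$. From $\min\{1,u^2\}\le u^p$ we get
$$\sum_j\min\Big\{1,\Big(\frac{4z^{(j)}}{\theta\tau_i}\Big)^2\Big\}\le\kappa_i.$$
So at most $\kappa_i$ indices are large at level $i$, and the other entries of $z$ have Euclidean norm at most $\tau_i\sqrt{\kappa_i}/4$.

Let $J_i$ be the set of indices that are not large at level $i$ and whose first selection in the run occurs in stage $i$. These sets are disjoint. Put $\nu_i=|J_1|+\dots+|J_i|$ and $\nu_0=0$. We shall prove by induction that
$$\nu_i\le\kappa_i,\qquad0\le i\le\Lambda.\tag{7}$$

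*Step 1: the error at the end of a stage.* Suppose that $\nu_i\le\kappa_i$. Let $\Gamma$ consist of $J_1\cup\dots\cup J_i$ and the indices that are large at level $i$. Then $|\Gamma|\le2\kappa_i\le N$, and $\Gamma$ contains every index selected before $T_i$.

Split $y_{T_i}=y'+y''$ into its parts on and off $\Gamma$. The vector $y''$ is $k$-sparse with $\|y''\|_2\le\tau_i\sqrt{\kappa_i}/4$. Also $g(Ay_{T_i})\le g(r_{T_i})+g(\eta)\le5\tau_i/4$. Therefore
$$\tfrac12\|y'\|_2^2\le(Ay')^TAy_{T_i}-(Ay')^TAy''\le\Big(\tfrac54\tau_i\sqrt{2\kappa_i}+2\|y''\|_2\Big)\|y'\|_2,$$
which yields
$$\|y_{T_i}\|_2\le5\tau_i\sqrt{\kappa_i}.\tag{8}$$

*Step 2: the length of a stage.* Suppose that $\nu_{i-1}\le\kappa_{i-1}$. Write $y=y_{T_{i-1}}$, $d=d(\mathcal S_i)$, and $w=w(\mathcal S_i)$. The vector $y$ is $N$-sparse, and $2g(\eta)\le|\alpha_t|/2$ throughout the stage. By Equation (4),
$$w^2=\|Ay\|_2^2-\|A(y-d)\|_2^2+2\eta^TAd\le2\|y\|_2^2+2g(\eta)\sum_{t\in\mathcal S_i}|\alpha_t|\le2\|y\|_2^2+\tfrac12w^2.$$
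Together with Equation (8) at level $i-1$, this gives
$$\|y_{T_{i-1}}\|_2\le10\tau_i\sqrt{\kappa_i},\qquad w(\mathcal S_i)\le20\tau_i\sqrt{\kappa_i},\qquad|\mathcal S_i|\le400\kappa_i/\theta^2\le N.\tag{9}$$

*Step 3: the new columns of a stage.* Assume Equation (7) for all $i<\ell$, so that Equation (9) holds for $1\le i\le\ell$. Let $S$ consist of the support of $z$ and all indices selected before $T_\ell$. Then
$$|S|\le k+\nu_{\ell-1}+|\mathcal S_\ell|\le1605k/\theta^3\le N.$$
Take the splitting $W_{S,S}=V+H$ for this one set, and put $h_i=\|H_{J_i,S}\|_F$. Since the sets $J_i$ are disjoint,
$$h_1^2+\dots+h_\ell^2\le h^2.\tag{10}$$

Fix $i\le\ell$. If $j\in J_i$ is first selected at step $t$, then $x_t^{(j)}=0$, and hence
$$\alpha_t=a_j^T\eta+z^{(j)}+(Wy_t)^{(j)}.$$
Each of the first two terms is at most $\theta\tau_i/4$ in absolute value. With $\gamma_t$ defined as in Lemma 2 for the interval $\mathcal S_i$, it follows that
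$$\frac{\theta\tau_i}2\le|(Wy_t)^{(j)}|\le|(Vy_{T_{i-1}})^{(j)}|+|\gamma_t|+\|H_{\{j\},S}\|_F\,\|y_t\|_2.$$
Lemma 1 and Equation (9) show that $\|y_t\|_2\le110\tau_i\sqrt{\kappa_i}/\theta$ throughout the stage. Take Euclidean norms over $j\in J_i$ and use $\|V\|_2\le\delta$, Lemma 2, and Equation (9). This gives
$$\frac\theta2\sqrt{|J_i|}\le\Big(10\delta+\frac{900\delta}\theta+\frac{110h_i}\theta\Big)\sqrt{\kappa_i}.$$
Consequently, with $K=4\cdot10^6\theta^{-4}$,
$$|J_i|\le K(\delta^2+h_i^2)\kappa_i,\qquad1\le i\le\ell.\tag{11}$$

*Step 4: closing the induction.* If $1/p\le k$, we sum Equation (11) and use Equations (5), (6), and (10) to get
$$\nu_\ell\le K(2\delta^2/p+h^2)\kappa_\ell\le\kappa_\ell.$$
If $k<1/p$, Equation (5) gives $K\delta^2\kappa_i\le1/2$. Because $|J_i|$ is an integer, Equation (11) then implies $|J_i|\le2Kh_i^2\kappa_i$, so $\nu_\ell\le2Kh^2\kappa_\ell\le\kappa_\ell$. This proves Equation (7).

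Statement (i) now follows from $\nu_\Lambda\le4k/\theta$, statement (ii) from Equations (6) and (9), and statement (iii) from Equation (8). □

To pass from sparse to arbitrary vectors, define for given $k$, $p$, and $b$
$$\mu(x)=\max\Big\{k^{-1/p}\|x\|_p,\ \min\big\{g(b-Ax),\ k^{-1/2}\|b-Ax\|_2\big\}\Big\}.$$

**Corollary 1.** *Let $0<p\le1$ and $1\le k\le n$, and let $A$ have property $\mathrm P(N,\delta,h)$ with $N\ge4000k/\theta^3$ and $\delta^2\min\{1/p,k\}+h^2\le10^{-9}\theta^5$. Let $x\in\mathbb R^n$ and $\tau>0$ satisfy $\tau\ge16\mu(x)/\theta$. Then every $\theta$-greedy run with $x_0=0$ selects at most $Ck$ distinct columns before $T=T(\tau)$, and*
$$T\le Ck/p,\qquad\|x_T-x\|_2+\|A(x_T-x)\|_2\le C\sqrt k\,\tau.\tag{12}$$

*Proof.* Let $\xi=\theta\tau/16$ and write $x=x'+x''$, where $x'$ keeps the entries of absolute value greater than $\xi$. As $\|x\|_p^p\le k\xi^p$, the vector $x'$ is $k$-sparse and $\|x''\|_1\le k\xi$. By Equation (2), $\|x''\|_2\le\sqrt k\,\xi$ and $\|Ax''\|_2\le\sqrt{2k}\,\xi$. Whichever term attains the minimum in $\mu(x)$, we can therefore write
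$$b-Ax'=\eta_1+\eta_2,\qquad g(\eta_1)\le\xi,\qquad\|\eta_2\|_2\le3\sqrt k\,\xi.$$

Run an auxiliary matching pursuit from zero with right-hand side $\eta_2$, and let $v$ be its first iterate with $g(\eta_2-Av)\le3\xi$. By Equation (4), this takes at most $k$ steps. Thus $v$ is $k$-sparse and $\|v\|_1\le\sqrt k\|\eta_2\|_2\le3k\xi$, so Hölder's inequality gives $\|v\|_p^p\le k(3\xi)^p$. Moreover, $\|v\|_2\le\sqrt2\|Av\|_2\le2\sqrt2\|\eta_2\|_2$.

The vector $z=x'+v$ is $2k$-sparse, with $\|z\|_p^p\le2k\tau^p$ and $g(b-Az)\le4\xi=\theta\tau/4$. Theorem 2 applies with $2k$ in place of $k$. Since $x_T-z$ is $N$-sparse, Equation (12) follows from $x_T-x=(x_T-z)+v-x''$. □

*Remark 1.* Suppose that $\|A_S^TA_S-I\|_2\le\sqrt{M|S|/m}$ for all $|S|\le m/M$. Then $A$ has property $\mathrm P(N,2\sqrt{MN/m},0)$ for $N\le m/(4M)$, and Corollary 1 applies once $m\ge CMk/p$. For Gaussian matrices we shall do better by allowing $H\ne0$.

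## 4 | RESULTS FOR GAUSSIAN MATRICES

For $m\ge10^4N$, let $\mathscr G_N$ be the closed set of $m\times N$ matrices in which, for each $q\le N$, every submatrix of $q$ columns has its singular values within
$$\epsilon_q=5(qN)^{1/4}/\sqrt m$$
of $1$. Note that $\epsilon_N\le1/20$.

**Lemma 3.** *Let $m\ge10^4N$.*

*(i) A Gaussian $m\times N$ matrix belongs to $\mathscr G_N$ with probability at least $1-\mathrm e^{-\sqrt N}>1/2$.*

*(ii) If $Z\in\mathscr G_N$ and $D$ is diagonal with diagonal entries at least $0.9$, then $D^{-1}\operatorname{off}(Z^TZ)D^{-1}$ is $(N,45\sqrt{N/m})$-graded.*

*Proof.* Apply Theorem 1(i) with $u=4(qN)^{1/4}$ to each set of $q$ columns. Since $\ln\binom Nq\le q\ln(\mathrm eN/q)\le2\sqrt{qN}$, the total probability of failure is at most $2N\mathrm e^{-6\sqrt N}\le\mathrm e^{-\sqrt N}$. This proves (i).

A submatrix of $\operatorname{off}(Z^TZ)$ with at most $q$ rows and columns lies in a principal submatrix indexed by a set $U$ with $|U|\le2q$. Its norm is at most
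$$2\|Z_U^TZ_U-I\|_2\le6\epsilon_{|U|}\le36\sqrt{N/m}\,(q/N)^{1/4}.$$
Statement (ii) follows from $36/0.81<45$. □

Some sets of $N$ columns of a wide Gaussian matrix are much less orthogonal than a typical set. The next lemma shows that the excess can always be placed in a term of small Frobenius norm.

**Lemma 4.** *Let $A\in\mathbb R^{m\times n}$ be Gaussian and $0<h\le1$. With probability at least $1-m\mathrm e^{-h^2m/1000}$, the following holds for all integers $1\le N\le n$ with $N\ln(\mathrm en/N)\le10^{-4}h^2m$. Every submatrix of at most $N$ columns has its singular values in $[0.9,1.1]$, and the matrix $(a_1,\dots,a_n)$ has property $\mathrm P(N,45\sqrt{N/m},h)$.*

*Proof.* Fix $S$ with $|S|=N$. By Lemma 3(i) and Theorem 1(ii), except with probability at most $\mathrm e^{-h^2m/800}$,
$$A_S=Z+F,\qquad Z\in\mathscr G_N,\qquad\|F\|_F\le h/20.$$
There are at most $m$ admissible values of $N$, and at most $\exp(10^{-4}h^2m)$ sets $S$ for each. So all these representations exist with the stated probability.

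The singular values of $A_S$ then lie in $[0.9,1.1]$, and so do the entries of the diagonal matrix $D$ of its column norms. The off-diagonal part of the normalized Gram matrix equals $V+H$, where
$$V=D^{-1}\operatorname{off}(Z^TZ)D^{-1},\qquad H=D^{-1}\operatorname{off}(A_S^TF+F^TZ)D^{-1}.$$
Lemma 3(ii) applies to $V$, and $\|H\|_F\le2.2\|F\|_F/0.81\le h$. The eigenvalues of the normalized Gram matrix lie in $[(9/11)^2,(11/9)^2]\subset[1/2,2]$. Smaller sets inherit these properties by restriction. □

We can now establish the main result.

**Theorem 3.** *Let $A\in\mathbb R^{m\times n}$ be Gaussian. With probability at least $1-C\mathrm e^{-cm}$, the statements below hold simultaneously for all $0<p\le1$ and all integers $1\le k\le n$ with*
$$m\ge Ck\big(\ln(\mathrm en/k)+\min\{1/p,k\}\big),\tag{13}$$
*for all $x\in\mathbb R^n$ and $b\in\mathbb R^m$, and for all $\theta$-greedy runs with $x_0=0$.*

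*(i) If $\tau>0$ and $\tau\ge18\mu(x)/\theta$, then at most $Ck$ distinct columns are selected before $T=T(\tau)$, and Equation (12) holds.*

*(ii) If $n\ge2m$, then $x_t$ converges to a vector $x_\infty$ with $Ax_\infty=b$, and*
$$\|x_t-x\|_2\le C\big(k^{1/2-1/p}\|x\|_p+\|b-Ax\|_2\big),\qquad Ck/p\le t\le\infty.\tag{14}$$

*The constants do not depend on $p$.*

*Proof.* Take $h^2=10^{-9}\theta^5/2$. We work on the event of Lemma 4 and, if $n\ge2m$, also on that of Theorem 1(iii).

Let $N=\lceil4000k/\theta^3\rceil$ and $N'=\min\{N,n\}$. Since $N'\ln(\mathrm en/N')\le N\ln(\mathrm en/k)$, Equation (13) makes $N'$ admissible in Lemma 4. An $(N',45\sqrt{N'/m})$-graded matrix is also $(N,45\sqrt{N/m})$-graded. Hence the normalized matrix has property $\mathrm P(N,\delta,h)$ with $\delta=45\sqrt{N/m}$. Equation (13) also gives $\delta^2\min\{1/p,k\}\le h^2$. All column norms lie in $[0.9,1.1]$, so normalization increases $\mu(x)$ by a factor of at most $1.1$. Corollary 1 now proves (i).

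For (ii), Theorem 1(iii) gives, for every $r=Av$,
$$\|r\|_2^2=v^TA^Tr\le C\sqrt{k_*}\,\|r\|_2\,g(r).$$
Hence $\|r_{t+1}\|_2^2\le\mathrm e^{-c/k_*}\|r_t\|_2^2$ at every step. Let $L$ be the largest integer admissible in Lemma 4. By Equation (3), $L\ge ck_*$. So every block of $L$ steps multiplies $\|r_t\|_2$ by at most a constant $\rho<1$.

For $u\le t\le u+L$, the vector $x_t-x_u$ is $L$-sparse, and therefore
$$\|x_t-x_u\|_2\le\|r_u-r_t\|_2/0.9\le3\|r_u\|_2.$$
Summing over consecutive blocks shows that $x_t$ converges to a solution and that
$$\|x_t-x_u\|_2\le\frac{3}{1-\rho}\|r_u\|_2,\qquad u\le t\le\infty.\tag{15}$$

Finally, take $\tau=(18/\theta)\big(k^{-1/p}\|x\|_p+k^{-1/2}\|b-Ax\|_2\big)$. If $\tau=0$, then $x$, $b$, and all iterates vanish. Otherwise (i) gives $T\le Ck/p$, $\|x_T-x\|_2\le C\sqrt k\,\tau$, and
$$\|r_T\|_2\le\|b-Ax\|_2+\|A(x_T-x)\|_2\le C\sqrt k\,\tau.$$
Equation (15) with $u=T$ proves Equation (14). □

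The iteration is given neither $k$ nor $p$, so Equation (14) may be optimized over both.

**Corollary 2.** *Let $A$ be Gaussian with $n\ge2m$. On the event of Theorem 3, every $\theta$-greedy run with $x_0=0$ has the following properties.*

*(i) Let $0<p\le1$ and $m\ge C\ln(\mathrm en)/p$. If $b=Ax$, then*
$$\|x_\infty-x\|_2\le C_p\Big(\frac{\ln(\mathrm en/m)}m\Big)^{1/p-1/2}\|x\|_p,$$
*where $C_p$ depends only on $p$ and $\theta$.*

*(ii) Let $0<\varepsilon\le1/2$, $1\le k\le n$, and $m\ge Ck\big(\ln(\mathrm en/k)+\min\{\ln(1/\varepsilon),k\}\big)$. Then, for all $x$ and $b$,*
$$\|x_t-x\|_2\le C\,\frac{\sigma_k(x)}{\sqrt k}+C\|b-Ax\|_2+\varepsilon\|x\|_2,\qquad Ck\ln(1/\varepsilon)\le t\le\infty.$$

*(iii) Let $1\le k\le n$ and $m\ge Ck\big(\ln(\mathrm en/k)+k\big)$. If $b=Ax$ and $x$ is $k$-sparse, then $x_\infty=x$.*

*Proof.* Let $C_1\ge1$ be the constant of Theorem 3. Equation (13) holds whenever $k\ln(\mathrm en/k)\le pm/(2C_1)$. By Equation (3), there is such a $k$ with $k\ge cp^2k_*$. Equation (14) then gives (i).

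For (ii), let $x'$ keep the $2k$ entries of $x$ that are largest in absolute value, and put $x''=x-x'$. Then $\|x''\|_1\le\sigma_k(x)$ and $\|x''\|_\infty\le\sigma_k(x)/k$. By Equation (2), both $\|x''\|_2$ and $\|Ax''\|_2$ are at most $1.1\,\sigma_k(x)/\sqrt k$. Apply Equation (14) to $x'$, with $4k$ in place of $k$ and $1/p=\log_2(2C_1/\varepsilon)$. By Hölder's inequality,
$$C_1(4k)^{1/2-1/p}\|x'\|_p\le C_12^{1/2-1/p}\|x\|_2\le\varepsilon\|x\|_2,$$
which proves (ii). Statement (iii) follows on letting $\varepsilon\to0$. □

*Remark 2.* Statement (i) is optimal up to the factor $C_p$. By the Gelfand width estimate of Foucart et al. [18], for every $m\times n$ matrix $A$ with $m<n$ and every map $\Delta:\mathbb R^m\to\mathbb R^n$,
$$\sup_{\|x\|_p\le1}\|\Delta(Ax)-x\|_2\ge c_p\min\Big\{1,\frac{\ln(\mathrm en/m)}m\Big\}^{1/p-1/2}.$$

*Remark 3.* RCD has no such property. Its iterates satisfy
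$$\mathbb Ex_{t+1}=\mathbb Ex_t+A^T(b-A\,\mathbb Ex_t)/\|A\|_F^2,$$
so $\mathbb Ex_t$ stays in the range of $A^T$ when $x_0=0$. The orthogonal projector onto this range has trace at most $m$, so some $e_j$ has squared distance at least $1-m/n$ from it. For $b=Ae_j$ we get $\mathbb E\|x_t-e_j\|_2^2\ge1-m/n$ for all $t$. The least-norm solution has an error at least as large as this bound.

*Remark 4.* Theorem 3(i) gives the usual lasso rate for $L_2$-boosting with a Gaussian design. Let $2k\le n$, $m\ge Ck\ln(\mathrm en/k)$, and $b=Ax+\eta$, where $\eta$ is independent of $A$ and has independent $\mathcal N(0,\sigma^2/m)$ entries. Put $\lambda=2\sigma\sqrt{\ln n/m}$. Then $g(\eta)\le\lambda$ with probability at least $1-1/n$. Stop at $T=T(18\lambda/\theta)$ and apply the theorem with $2k$ in place of $k$ and $1/p=cm/k$. For $k$-sparse $x$ we have $(2k)^{-1/p}\|x\|_p\le2^{-1/p}\|x\|_\infty$. Therefore
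$$\|x_T-x\|_2^2\le C\sigma^2\,\frac{k\ln n}m$$
holds simultaneously for all $k$-sparse $x$ with $\|x\|_\infty\le2^{cm/k}\lambda$.

We turn to tall matrices. Bai and Wu obtained their improvement over RCD from the identity $a_{j_t}^Tr_{t+1}=0$. Lemma 2 lets us use this identity up to the next selection of the same column. Let $x_\star$ be the least-squares solution and $E_t=\|A(x_t-x_\star)\|_2^2$.

**Theorem 4.** *Let $A\in\mathbb R^{m\times n}$ be Gaussian with $m\ge10^4n$. With probability at least $1-\mathrm e^{-\sqrt n}$, every $\theta$-greedy run, for any $b$ and $x_0$, satisfies*
$$E_{t+n+R}\le C\,\frac nR\cdot\frac nm\,E_t,\qquad t\ge0,\quad R=1,2,\dots,n.$$

*Proof.* Suppose that $A\in\mathscr G_n$, and normalize its columns. By Lemma 3, $W$ is then $(n,45\sqrt{n/m})$-graded, and $A^TA\succeq\frac12I$.

Let $\mathcal T=[t,t+n+R)$. At least $R$ steps $u\in\mathcal T$ select a column that was already selected in $\mathcal T$. For each of them, Equation (4) gives
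$$\alpha_u=-a_{j_u}^TAd(\mathcal T_u)=-(Wd(\mathcal T_u))^{(j_u)}.$$
Apply Lemma 2 with $V=W$, noting that $|\mathcal T|\le2n$ and $w(\mathcal T)^2\le E_t$. It shows that one of these steps has $\alpha_u^2\le CnE_t/(mR)$. For this step,
$$E_{t+n+R}\le E_u\le2\|A^Tr_u\|_2^2\le2n\alpha_u^2/\theta^2.\qquad\square$$

*Remark 5.* Let $n\to\infty$ and $m/n\to\infty$, and take $R=\lceil n/\ln(m/n)\rceil$. On the event of Theorem 4, GRCD satisfies
$$\liminf_{t\to\infty}\Big(-\frac1t\ln\mathbb EE_t\Big)\ge(1-o(1))\,\frac{\ln(m/n)}n,$$
and the same bound holds for each realization. The estimate in [3] gives only $(1+o(1))/n$ here.

For RCD, each selection probability is at most $\pi_{\max}=(1+o(1))/n$, and a coordinate that is never selected keeps its initial error. Hence
$$\mathbb EE_t\ge\lambda_{\min}(A^TA)\,(1-\pi_{\max})^t\,\|x_0-x_\star\|_2^2.$$
For $x_0\ne x_\star$, the true mean-square exponents of the two methods thus differ by a factor of at least $(1-o(1))\ln(m/n)$. The bound for GRCD agrees in trend with the experiments in [3], where the iteration count falls as $m$ grows with $n$ fixed.

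## 5 | CONCLUDING REMARKS

For Gaussian matrices with $n\ge2m$ and a zero initial guess, the solution that GRCD computes in place of the least-norm one recovers compressible vectors with optimal order of accuracy. For Gaussian matrices with $m/n$ large, GRCD is faster than RCD in the mean-square sense by an unbounded factor. Both conclusions hold with high probability for every $\theta$-greedy run, including matching pursuit.

Our constants are large, so the theorems describe orders of growth and give no numerical predictions at the sizes tested in [3]. Exact recovery of all $k$-sparse vectors is proved only when $m\ge Ck(\ln(\mathrm en/k)+k)$. In the wider range $m\ge Ck\ln(\mathrm en/k)$, we prove a relative error of at most $\mathrm e^{-cm/k}$. Whether this remaining error can be nonzero for Gaussian matrices is left open.
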